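# A feasible secant method with projection step for bound constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hyperplane projection methods for a monotone equation $F(x)=0$ on a box $\Omega\subseteq\mathbb R^n$, including the quasi-Newton method of Yu and Li, evaluate $F$ outside $\Omega$. We give a deterministic derivative-free method that evaluates $F$ only in $\Omega$. We assume that a solution exists and that $F$ is monotone and locally Lipschitz on some open set containing $\Omega$; a weaker condition on $\Omega$ alone suffices. With no assumption on the secant matrices and no error bound, the whole sequence converges to the solution nearest to the starting point, and the residual decreases R-linearly in the number of evaluations. Suppose that $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$ and that a solution lies within distance $R$, with $L$ and $R$ known. Then a residual $\varepsilon<LR/3$ is reached in $O(n\ln(nLR/\varepsilon))$ evaluations, in exact arithmetic. For $n\ge2$, this is optimal among deterministic feasible methods up to a factor $O(\ln n)$, and up to a constant if $\varepsilon\le LR/n^3$. If $F$ is monotone only on $\Omega$, such methods can need exponentially many evaluations.

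**Keywords:** constrained nonlinear equations; monotone mapping; feasible method; secant update; global convergence; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65K05, 90C30, 90C60

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le+\infty$ and $F$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$. The solution set is denoted by $S$. Bounds are often imposed because $F$ cannot be computed beyond them. We call a method *feasible* if every point at which it evaluates $F$ belongs to $\Omega$.

The standard approach to (1.1) is the hyperplane projection scheme of Solodov and Svaiter [2], carried over to constraints in [3]. It finds a trial point $z^k$ with $\langle F(z^k),x^k-z^k\rangle>0$ and sets

$$x^{k+1}=P_\Omega\Big[x^k-\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2}F(z^k)\Big].\tag{1.2}$$

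Yu and Li [1] obtain $z^k$ from an active set quasi-Newton step. Their main result [1, Lemma 3.3] is that $\{x^k\}$ converges to a solution if $F$ is monotone and Lipschitz and the quasi-Newton matrices are positive definite and bounded. Other work gives a general framework for such methods [4], convergence without Lipschitz continuity [5], and global rates for unconstrained quasi-Newton methods [6].

In the constrained methods of this family, $z^k$ may leave $\Omega$, and the proofs use monotonicity at $z^k$. The monotonicity assumption of [1] is stated on $\Omega$, but it must be understood on a larger set, such as $\mathbb R^n$ (see Proposition 4.2).

Two other families of methods can be kept feasible. Levenberg–Marquardt and affine scaling methods [7, 8] decrease $\|F\|^2$, whose stationary points need not be zeros even for monotone $F$. The extragradient method [9] and cutting plane methods [10, 11] solve the variational inequality

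$$x\in\Omega,\qquad\langle F(x),y-x\rangle\ge0\quad\forall y\in\Omega.\tag{1.3}$$

This is a different problem. For $F(t,w)=(w,-t)$ on $\mathbb R^2_+$, every point $(0,w)$ solves (1.3), but only the origin solves (1.1). Moreover, if $x^k$ solves (1.3), then monotonicity gives $\langle F(z),x^k-z\rangle\le0$ for every $z\in\Omega$. So (1.2) has no feasible trial point there.

If evaluations outside $\Omega$ are allowed, one can pass the hyperplanes of (1.2) to a fast cutting plane method [12–14], in the spirit of [11]. This gives an evaluation bound that is nearly linear in $n$ and logarithmic in the accuracy. We know of no earlier *feasible* method for general monotone Lipschitz problems (1.1) with a bound polynomial in $n$ and $1/\varepsilon$.

This paper gives a feasible method with a bound of the former kind. The key fact is that a locally Lipschitz mapping which is monotone on a neighbourhood of $\Omega$ is almost affine on the approximate solutions of (1.3). A secant matrix can learn this affine mapping from feasible evaluations and then supply the missing hyperplane.

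Our main result, Theorem 3.7, assumes $S\ne\emptyset$ and two inequalities on bounded subsets of $\Omega$, which hold for every such mapping. It improves the theorem of [1] in three ways.

- The method is feasible.
- Global Lipschitz continuity and all assumptions on the matrices are removed.
- The limit is the solution nearest to $x^0$, and the residual converges R-linearly.

Theorem 4.1 shows that the evaluation count is optimal at high accuracy for deterministic methods. It also shows that deterministic feasible methods, unlike (1.2), have no dimension-free bound at any accuracy $\varepsilon<LR/3$.

Section 2 states the algorithm, Section 3 proves convergence, Section 4 gives the lower bounds, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $E$ for the identity matrix and $e_i$ for its columns. Constants in $O(\cdot)$ are absolute. Operations are exact real arithmetic operations, comparisons and square roots.

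## 2. Algorithm

Let $P_C$ denote the projection onto a nonempty closed convex set $C$. It is nonexpansive, and

$$\langle x-P_C(x),w-P_C(x)\rangle\le0\qquad\forall w\in C.\tag{2.1}$$

Each outer iteration works with rescaled problems $G(x)=0$, $x\in C$, where $C=\Omega'\cap\mathbb B(0,\frac12)$ and $\Omega'$ is a box containing $0$. We put $\hat G=G\circ P_C$.

Introducing a multiplier for the ball shows that $P_C(x)=P_{\Omega'}(\theta x)$, where $\theta$ is the largest number in $(0,1]$ with $\|P_{\Omega'}(\theta x)\|\le\frac12$. The square of this norm has the form $a\theta^2+b$ on each of at most $n+1$ intervals. Hence $P_C$ costs $O(n^2)$ operations.

We localize a solution by a list of pairs $(\pi_j,p_j)$, $j=1,\dots,m$, where $\pi_j:\mathbb R^n\to\mathbb R$ is affine and $p_j\in\mathbb R^n$. The list determines

$$K=\Big\{x:\ \pi_j(x)\ge0\ \ \forall j,\ \ \sum_j\pi_j(x)\le1\Big\},\qquad T(x)=\sum_j\pi_j(x)p_j,\qquad c=\frac{\sum_j\|p_j\|^4p_j}{\sum_j\|p_j\|^4}.$$

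Let $W=\sum_jp_j\nabla\pi_j^T$ be the linear part of $T$. The *center* of the list is $T^{-1}(c)$. The *initial list* consists of the $2n$ pairs $\big((1\pm x_i)/(2n),\pm e_i\big)$, for which $K=[-1,1]^n$ and $W=E/n$. We fix $\eta=10^{-2}$ and $\gamma=10^{-7}/n$.

**Procedure 2.1:** $\mathrm{Cut}(y,g)$, for $g\ne0$ and $\|T(y)-c\|\le\gamma$.

(C.1) Compute

$$\nu=-\frac{W^{-T}g}{\|W^{-T}g\|},\quad \ell(x)=\langle\nu,T(x)-T(y)\rangle,\quad t_j=\langle\nu,p_j-T(y)\rangle,\quad Z=E-4\eta^2\nu\nu^T.$$

Replace each pair by $\big((1-\eta t_j)\pi_j,\ Zp_j/(1-\eta t_j)\big)$, and append the pair $(\eta\ell,\ Z\nu/10)$.

(C.2) If the list now has more than $10^4n$ pairs, delete one with the smallest value of $\tau_j=\langle\nabla\pi_j,W^{-1}p_j\rangle$.

(C.3) While some $\|p_j\|>1$, multiply all points of the list by $E-p_jp_j^T/(2\|p_j\|^2)$.

This procedure is only a tool, and we claim no novelty for its cost. A deterministic cutting plane method with optimal oracle complexity and quadratic work per iteration is given in [14]. We need a method that displays an enclosing ellipsoid and accepts cuts slightly away from the center, as the shallow cut ellipsoid method does [15], so we include one with a proof. The projective step (C.1) is related to the simplices method of Yamnitsky and Levin [16].

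The next procedure either separates $x$ from the solutions or finds that $x$ nearly solves the variational inequality on $C$. Its use of an extragradient step for strict separation follows [11].

**Procedure 2.2:** $\mathrm{Test}(x)$, with tolerance $r>0$.

(T.1) Put $\bar x=P_C(x)$. If $\|x-\bar x\|>r$, return $g=x-\bar x$.

(T.2) Put $z=P_C(\bar x-\frac12G(\bar x))$. If $\langle G(z),x-z\rangle>r\|G(z)\|$, return $g=G(z)$. Otherwise report that $x$ *passes*.

**Procedure 2.3:** $\mathrm{Solve}(G,C,\alpha)$, for $0<\alpha\le\frac12$.

(S.0) Set

$$\Lambda=\frac{2\sqrt n}{\gamma},\quad\sigma=\frac{\alpha^2}{2\Lambda},\quad\kappa=\frac n\sigma,\quad r=\kappa^{-32},\quad N=4000n\big(2+\lceil\log_2(1/r)\rceil\big).$$

Take the initial list, $B=0$ and $H=\sigma^{-2}E$. Evaluate $G(0)$.

(S.1) If Cut has been called $N$ times, go to (S.5). Let $x$ be the center. If $\mathrm{Test}(x)$ returns $g$, call $\mathrm{Cut}(x,g)$ and repeat (S.1).

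(S.2) Among the vectors $\gamma W^{-1}e_i$, $i=1,\dots,n$, choose $s$ with the largest $\langle s,Hs\rangle$. If $\langle s,Hs\rangle\le1$, go to (S.4).

(S.3) If $\mathrm{Test}(x+s)$ returns $g$, call $\mathrm{Cut}(x+s,g)$. Otherwise put $f=\hat G(x+s)-\hat G(x)$ and update

$$B\leftarrow B+\frac{(f-Bs)(Hs)^T}{1+\langle s,Hs\rangle},\qquad H\leftarrow H-\frac{Hs(Hs)^T}{1+\langle s,Hs\rangle}.\tag{2.2}$$

In both cases go to (S.1).

(S.4) With the convention $0/0=0$, put

$$g=B^T\frac{\hat G(x)}{\|\hat G(x)\|}+\alpha\frac{x}{\|x\|}.\tag{2.3}$$

If $g\ne0$, call $\mathrm{Cut}(x,g)$ and go to (S.1).

(S.5) Among the points $u$ at which $G$ was evaluated, return one that minimizes $\|G(u)\|+\alpha\|u\|$.

Formula (2.2) is the classical recursive least squares update; see [17] for quasi-Newton updates of this kind. We apply it only when both ends of the secant pass the test. The matrix $H$ records the directions that are still unexplored, and $B$ is used only when no relevant direction remains unexplored.

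**Algorithm 2.4: (Feasible secant projection method)**

Choose $x^0\in\Omega$ and any $L_0,R_0>0$. For $k=1,2,\dots$, put $M_k=(2n)^{2^k}$ and $j=0$, and do the following.

(O.1) Put $\Delta=2^{j+1}R_0$ and

$$C=\frac{\Omega-x^0}{\Delta}\cap\mathbb B(0,\tfrac12),\qquad G(u)=\frac{F(x^0+\Delta u)}{\Delta L_0M_k},\qquad y=x^0+\Delta\,\mathrm{Solve}(G,C,M_k^{-3}).$$

(O.2) If $\|F(y)\|\le L_0R_0/M_k$ or $j=k$, set $x^k=y$. Otherwise increase $j$ by one and return to (O.1).

Since $G$ is evaluated only in $C$, the algorithm is feasible.

## 3. Convergence

Our hypotheses involve only the values of $F$ on $\Omega$.

**Assumption:**

(A1) The set $S$ is nonempty.

(A2) For each $R>0$ there is $L=L(R)>0$ such that, for all $x,y\in\Omega\cap\mathbb B(x^0,R)$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\tag{3.1}$$

$$\Big\|\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big)\Big\|^2\le L\langle F(x)-F(y),x-y\rangle.\tag{3.2}$$

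Inequality (3.2) implies that $F$ is monotone on $\Omega$ and that the midpoint of two solutions is a solution. Hence $S$ is closed and convex.

We first check that (A2) covers the usual setting. The argument is a standard one from the theory of enlargements of monotone operators; compare [18].

**Lemma 3.1.** *If $F$ is monotone and locally Lipschitz on an open set $U\supseteq\Omega$, then (A2) holds. If $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, then (A2) holds with this $L$ for every $R$.*

*Proof.* Let $X=\Omega\cap\mathbb B(x^0,R)$. Choose $\rho>0$ with $X+\mathbb B(0,\rho)\subset U$. Let $L$ be a Lipschitz constant on this compact set, so large that $\|F\|\le L\rho$ on $X$. In the second case, keep the given $L$ and take $\rho$ large instead.

For $x,y\in X$ put

$$\bar x=\tfrac12(x+y),\qquad v=\tfrac12(F(x)+F(y)),\qquad w=v-F(\bar x),\qquad z=\bar x+\frac{w}{2L}.$$

Then $\|z-\bar x\|\le\rho$, and

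$$\begin{aligned}0&\le\tfrac12\langle F(z)-F(x),z-x\rangle+\tfrac12\langle F(z)-F(y),z-y\rangle\\&=\langle F(z)-v,z-\bar x\rangle+\tfrac14\langle F(x)-F(y),x-y\rangle.\end{aligned}$$

Also

$$\langle F(z)-v,z-\bar x\rangle\le L\|z-\bar x\|^2-\langle w,z-\bar x\rangle=-\frac{\|w\|^2}{4L}.$$

Together these give (3.2). □

The next two lemmas show that the algorithm is well defined. They need no hypothesis on $G$.

**Lemma 3.2.** *Start from the initial list and call Cut repeatedly.*

*(i) Each call terminates. After it, $W$ is nonsingular, all $\|p_j\|\le1$, and $T(K)\subseteq\mathbb B(0,1)$.*

*(ii) After $\mathrm{Cut}(y,g)$, the new set $K$ contains every $x$ in the old one with $\langle g,y-x\rangle\ge0$.*

*(iii) With $N$ and $r$ as in (S.0), the first $N$ calls make at most $3n+N$ contractions in (C.3). After these calls, $K$ contains no ball of radius $r$.*

*Proof.* We argue by induction on the calls. At the start of a call we have $m\le10^4n$, $\|p_j\|\le1$ and $\|T(y)\|\le1+\gamma$. Put $\pi_0=1-\sum_{j\ge1}\pi_j$ and $t_0=-\langle\nu,T(y)\rangle$. Then $|t_j|\le3$ for $0\le j\le m$, and

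$$\sum_{j=0}^mt_j\pi_j(x)=\ell(x)=\frac{\langle g,y-x\rangle}{\|W^{-T}g\|}.$$

At a point described in (ii), the functions produced by (C.1) are therefore nonnegative, and their sum is $1-(1-\eta t_0)\pi_0\le1$. Step (C.2) can only enlarge $K$, and (C.3) does not change it. This proves (ii).

We now follow the quantities $\Psi=\sum_j\|p_j\|^4$ and $\Phi=\ln|\det W|-\Psi$ through the three steps.

*Step (C.1).* The matrix $W$ becomes $Z(E+10^{-3}\nu\nu^T)W$. Thus $\ln|\det W|$ increases by

$$\ln\big[(1-4\cdot10^{-4})(1+10^{-3})\big]\ge5.9\cdot10^{-4}.$$

Put $\beta_j=\|p_j\|^4$ and $a_j=\langle\nu,p_j\rangle$. From $\|Zp_j\|^2=\|p_j\|^2-(8\eta^2-16\eta^4)a_j^2$ and $a_j^2\le\|p_j\|^2$, we get

$$\|Zp_j\|^4\le\beta_j-15\eta^2\|p_j\|^2a_j^2.$$

For $|u|\le0.03$ we have $\frac45\le(1-u)^{-4}\le1+4u+11u^2$, the upper bound coming from the binomial series. Hence

$$\frac{\|Zp_j\|^4}{(1-\eta t_j)^4}\le\beta_j(1+4\eta t_j+11\eta^2t_j^2)-12\eta^2\|p_j\|^2a_j^2.\tag{3.3}$$

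The $\beta$-weighted mean of the $a_j$ is $\bar a=\langle\nu,c\rangle$, and $t_j=a_j-\bar a+b$, where $b=\langle\nu,c-T(y)\rangle$ satisfies $|b|\le\gamma$. Consequently

$$\sum_j\beta_jt_j\le\gamma m,\qquad\sum_j\beta_jt_j^2\le\sum_j\beta_ja_j^2+\gamma^2m\le\sum_j\|p_j\|^2a_j^2+\gamma^2m.$$

Summing (3.3), we see that the old points increase $\Psi$ by at most $5\eta\gamma m\le5\cdot10^{-5}$. The new point adds at most $10^{-4}$.

*Step (C.2).* Since $\sum_j\tau_j=\operatorname{tr}(W^{-1}W)=n$, a deleted pair has $\tau_j\le10^{-4}$. Its deletion multiplies $\det W$ by $1-\tau_j$ and does not increase $\Psi$. So $\Phi$ falls by at most $1.1\cdot10^{-4}$.

*Step (C.3).* A contraction halves $\det W$ and reduces $\Psi$ by at least $15/16>\ln2$. It therefore increases $\Phi$.

Initially $\Psi=2n$, and each step (C.1) adds at most $1.5\cdot10^{-4}$ to it. This proves termination and the bound on the number of contractions. The matrix $W$ stays nonsingular in all three steps. For $x\in K$, the point $T(x)$ is a convex combination of $0$ and the $p_j$. This completes (i).

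Finally, each call increases $\Phi$ by at least $3\cdot10^{-4}$. After $N$ calls,

$$\ln|\det W|\ge-n\ln n-2n+3\cdot10^{-4}N>-n\ln(nr).$$

Suppose that $\mathbb B(z,r)\subseteq K$. Then $r\sum_j\|\nabla\pi_j\|\le\sum_j\pi_j(z)\le1$, so the singular values of $W$ have sum at most $1/r$. The arithmetic-geometric mean inequality gives $|\det W|\le(nr)^{-n}$, a contradiction. □

**Lemma 3.3.** *Procedure 2.3 is well defined. It makes at most $\kappa-1$ updates (2.2), $O(n\ln(n/\alpha))$ evaluations and $O(n^3\ln(n/\alpha))$ operations.*

*Proof.* Cut is called with $g\neq0$ at points $y$ with $T(y)=c$ or $T(y)=c+\gamma e_i$, so all calls are admissible.

Suppose that $q$ updates have been made, with data $(s_i,f_i)$. The Sherman–Morrison formula and induction give

$$H^{-1}=\sigma^2E+\sum_{i=1}^qs_is_i^T,\qquad B=\Big(\sum_{i=1}^qf_is_i^T\Big)H.\tag{3.4}$$

We bound $q$ by the determinant doubling argument familiar from online regression [19]. Each update multiplies $\det H^{-1}$ by $1+\langle s,Hs\rangle>2$. Both ends of a secant lie within $r$ of $C$, so $\|s_i\|\le2$. Comparing determinant and trace, we obtain for $\xi=q/n$

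$$2^\xi\le1+4\xi/\sigma^2\le(1+4\xi)/\sigma^2\le8\cdot2^{\xi/2}/\sigma^2.$$

Thus $q\le2n\log_2(8/\sigma^2)$. This is at most $\kappa-1$, because $\sigma<10^{-7}$.

Every return to (S.1) follows a cut or an update and at most four evaluations. Since $N+q=O(n\ln(n/\alpha))$, the evaluation bound follows.

The list consists of $O(n^2)$ numbers. Each step (C.1), deletion, contraction or update (2.2) changes $W$ and $H$ by a bounded number of rank one terms. So $W^{-1}$, the center and $W^{-T}HW^{-1}$ can be updated in $O(n^2)$ operations. The diagonal of the last matrix determines (S.2).

The numbers $\tau_j$ are unchanged by reciprocal scaling of $\pi_j$ and $p_j$, and by a common nonsingular linear transformation of the points. Adding or deleting a pair changes $W^{-1}$ by rank one, after which each old $\tau_j$ is corrected in $O(n)$ operations. Lemma 3.2(iii) now gives the operation count. □

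In Lemmas 3.4–3.6 we assume that

$$G\text{ satisfies (3.1) and (3.2) on }C\text{ with }L=1,\qquad u^*\in C,\qquad G(u^*)=0.\tag{3.5}$$

Since $C$ has diameter at most $1$, we then have $\|G\|\le1$ on $C$. Put $\delta=5\sqrt r<1$ and

$$V=\{x\in C:\langle G(w),x-w\rangle\le\delta\ \ \forall w\in C\},\qquad V_r=V+\mathbb B(0,r).$$

Both sets are convex, and $u^*\in V$ by monotonicity.

**Lemma 3.4.** *Assume (3.5). If $\mathrm{Test}(x)$ returns $g$, then $\langle g,x-u^*\rangle>r\|g\|$. If $x$ passes, then $x\in V_r$.*

*Proof.* In (T.1), inequality (2.1) gives $\langle g,x-u^*\rangle\ge\|g\|^2>r\|g\|$. In (T.2), the claim follows from $\langle G(z),z-u^*\rangle\ge0$.

Suppose that $x$ passes, and put $d=\|\bar x-z\|$. By (2.1),

$$\langle G(\bar x),z-w\rangle\le2\langle\bar x-z,z-w\rangle\qquad\forall w\in C.\tag{3.6}$$

Taking $w=\bar x$ gives $\langle G(\bar x),\bar x-z\rangle\ge2d^2$. By Lipschitz continuity,

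$$d^2\le\langle G(z),\bar x-z\rangle\le\langle G(z),x-z\rangle+r\|G(z)\|\le2r.$$

For any $w\in C$, monotonicity and (3.6) now give

$$\langle G(w),\bar x-w\rangle\le\langle G(\bar x),\bar x-z\rangle+\langle G(\bar x),z-w\rangle\le3d\le\delta.$$

Hence $\bar x\in V$ and $x\in V_r$. □

The following lemma is the central step. It says that secants with ends in $V_r$ behave, up to a small error, like secants of a linear mapping of norm at most one. The passage from midpoints to convex combinations is in the manner of Hyers and Ulam [20].

**Lemma 3.5.** *Assume (3.5). For $x_i,y_i\in V_r$ and $\mu_i\in\mathbb R$, $i=1,\dots,q$,*

$$\Big\|\sum_i\mu_i\big(\hat G(y_i)-\hat G(x_i)\big)\Big\|\le\Big\|\sum_i\mu_i(y_i-x_i)\Big\|+16q\,r^{1/8}\sum_i|\mu_i|.\tag{3.7}$$

*Proof.* Let $x,y\in V$ and $w=x+\sqrt\delta(y-x)$. The definition of $V$ gives $\langle G(w),x-y\rangle\le\sqrt\delta$. By Lipschitz continuity, $\langle G(x),x-y\rangle\le2\sqrt\delta$. Exchanging $x$ and $y$, adding, and using (3.2), we find

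$$\Big\|\frac{G(x)+G(y)}2-G\Big(\frac{x+y}2\Big)\Big\|\le2\delta^{1/4}\le3r^{1/8}\qquad\forall x,y\in V.\tag{3.8}$$

Let $\phi(\theta)=G((1-\theta)x+\theta y)-(1-\theta)G(x)-\theta G(y)$, and let $\theta_0$ maximize $\|\phi\|$ on $[0,1]$. By symmetry we may assume $\theta_0\le\frac12$. Applying (3.8) to the points with parameters $0$ and $2\theta_0$ gives

$$\|\phi(\theta_0)\|\le\tfrac12\|\phi(2\theta_0)\|+3r^{1/8}.$$

Therefore $\|\phi\|\le6r^{1/8}$ on $[0,1]$.

The mapping $\hat G$ is $1$-Lipschitz and equals $G$ on $V$. So for $\hat G$ and $x,y\in V_r$, the same expression has norm at most $6r^{1/8}+2r\le8r^{1/8}$. Since $V_r$ is convex, induction on the number of points gives

$$\Big\|\hat G\Big(\sum_i\mu_ix_i\Big)-\sum_i\mu_i\hat G(x_i)\Big\|\le8q\,r^{1/8}\tag{3.9}$$

for every convex combination of $q$ points of $V_r$.

To prove (3.7) for $\mu\neq0$, exchange $x_i$ and $y_i$ where necessary and rescale, so that $\mu_i\ge0$ and $\sum_i\mu_i=1$. Apply (3.9) to the $x_i$ and to the $y_i$, and use the Lipschitz continuity of $\hat G$ between the two means. □

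**Lemma 3.6.** *Assume (3.5). The point $u$ returned by Procedure 2.3 satisfies*

$$\|G(u)\|+\alpha\|u\|\le\alpha\|u^*\|+\alpha^2.$$

*In particular, $\|G(u)\|\le\alpha$ and $\|u\|\le\|u^*\|+\alpha$.*

*Proof.* Consider in order the pairs $(y,g)$ sent to Cut, followed by $(x,0)$ if the procedure stops in (S.4). Initially $\mathbb B(u^*,r)\subseteq K$. By Lemma 3.2(ii), this inclusion survives every cut with $\langle g,y-u^*\rangle>r\|g\|$. By Lemma 3.2(iii), it cannot survive $N$ cuts. Hence there is a first pair $(x,g)$ with

$$\langle g,x-u^*\rangle\le r\|g\|.\tag{3.10}$$

By Lemma 3.4 this pair arises in (S.4), and $x\in V_r$. At that moment $x$ is the center and $u^*\in K$.

Put $d=x-u^*$. We show that $Bd$ is close to $\hat G(x)$. We have $\|Wd\|=\|c-T(u^*)\|\le2$, while (S.2) gives $\|H^{1/2}W^{-1}e_i\|\le1/\gamma$ for all $i$. Therefore

$$\|H^{1/2}d\|\le\|Wd\|_1/\gamma\le\Lambda.$$

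In the notation of (3.4), let $\mu_i=\langle s_i,Hd\rangle$. Then

$$Bd=\sum_i\mu_if_i,\qquad\sum_i\mu_is_i-d=-\sigma^2Hd,\qquad\|\mu\|^2+\sigma^2\|Hd\|^2=\langle d,Hd\rangle.\tag{3.11}$$

Thus $\|\mu\|\le\Lambda$ and $\|\sigma^2Hd\|\le\sigma\Lambda=\alpha^2/2$.

Apply Lemma 3.5 to the $q$ secants used so far, with coefficients $\mu_i$, and to the secant from $u^*$ to $x$, with coefficient $-1$. Since $q+1\le\kappa$, $\Lambda\le\kappa$ and $r^{1/8}=\kappa^{-4}$, we get

$$\|Bd-\hat G(x)\|\le\frac{\alpha^2}2+16(q+1)r^{1/8}(1+\sqrt q\,\Lambda)\le\frac{\alpha^2}2+32\kappa^{-3/2}.\tag{3.12}$$

The identities (3.11) hold for every vector $d$. Together with $\|f_i\|\le1$ and $H\preceq\sigma^{-2}E$, they give $\|B\|\le\sqrt q/\sigma\le\kappa^{3/2}$. Hence $r\|g\|\le\kappa^{-3/2}$. By (2.3),

$$\langle g,d\rangle\ge\|\hat G(x)\|-\|Bd-\hat G(x)\|+\alpha\|x\|-\alpha\|u^*\|.$$

Combining this with (3.10) and (3.12) yields

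$$\|\hat G(x)\|+\alpha\|x\|\le\alpha\|u^*\|+\frac{\alpha^2}2+33\kappa^{-3/2}\le\alpha\|u^*\|+\alpha^2,$$

because $33\kappa^{-3/2}\le1/\kappa\le\alpha^2/2$.

The procedure evaluated $G$ at $\bar x=P_C(x)$. We have $G(\bar x)=\hat G(x)$, and $\|\bar x\|\le\|x\|$ because $0\in C$. The first claim now follows from (S.5). The others follow from it, since $\|u^*\|\le\frac12$ and $\alpha\le\frac12$. □

We can now prove the main result.

**Theorem 3.7.** *Assume (A1) and (A2). Let $x^*=P_S(x^0)$ and $D=\|x^*-x^0\|$, and let $J$ be the least integer $j\ge0$ with $2^jR_0\ge D$. For any $L_0,R_0>0$, Algorithm 2.4 evaluates $F$ only in $\Omega$ and has the following properties.*

*(a) The whole sequence $\{x^k\}$ converges to $x^*$.*

*(b) Let $Q_k$ be the total number of evaluations made when $x^k$ is produced. There is an absolute constant $c_0$ such that, for all sufficiently large $k$,*

$$\|F(x^k)\|\le L_0R_0\exp\Big(-\frac{Q_{k+1}}{c_0(J+1)n}\Big).$$

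*(c) Suppose that $R_0\ge D$ and $L_0\ge L(R_0)$. For every $0<\varepsilon\le L_0R_0$, an iterate with $\|F(x^k)\|\le\varepsilon$ is produced within*

$$O\Big(n\ln\frac{2nL_0R_0}\varepsilon\Big)\ \text{evaluations and}\ \ O\Big(n^3\ln\frac{2nL_0R_0}\varepsilon\Big)\ \text{operations}.$$

*Proof.* Let $k\ge J$ satisfy $L_0M_k\ge L(2^JR_0)$, and suppose that (O.1) is executed with $j=J$. Then (3.5) holds with $u^*=(x^*-x^0)/\Delta$. Moreover, $\Delta\le2^{k+1}R_0\le M_kR_0$. Lemma 3.6 with $\alpha=M_k^{-3}$ gives

$$\|F(y)\|\le\Delta L_0M_k\alpha\le\frac{L_0R_0}{M_k},\qquad\|y-x^0\|\le D+\frac{R_0}{M_k^2}.\tag{3.13}$$

So $y$ is accepted in (O.2).

For each $j<J$, the compact set $\Omega\cap\mathbb B(x^0,2^jR_0)$ contains no solution, so $\|F\|$ has a positive minimum on it. For large $k$ these values of $j$ are therefore rejected, and $y=x^k$ satisfies (3.13).

It follows that $\{x^k\}$ is bounded and that each of its accumulation points is a solution within distance $D$ of $x^0$. Since $S$ is closed and convex, $x^*$ is the only such solution. This proves (a).

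By Lemma 3.3, one call of Solve in iteration $k$ costs $O(n\ln M_k)$ evaluations. All but finitely many iterations make exactly $J+1$ calls, and $\sum_{i\le k+1}\ln M_i\le4\ln M_k$. Hence $Q_{k+1}\le c_0(J+1)n\ln M_k$ for large $k$. Together with (3.13), this proves (b).

In case (c) we have $J=0$. Every iteration makes one call, and (3.13) holds for all $k\ge1$. The first $k$ with $M_k\ge L_0R_0/\varepsilon$ satisfies $M_k\le\max\{2n,L_0R_0/\varepsilon\}^2$. Summing the costs in Lemma 3.3 up to this $k$ proves (c). □

## 4. Examples and lower bounds

We test the theorem on worst case examples. Consider all problems (1.1) in which $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$ and $\operatorname{dist}(x^0,S)\le R$. Let $\mathcal N$ be the least number of evaluations within which some deterministic feasible method is guaranteed to evaluate $F$ at a point with $\|F(x)\|\le\varepsilon$. By scaling, $\mathcal N$ depends only on $n$ and $LR/\varepsilon$.

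**Theorem 4.1.** *For $n\ge2$ and $0<\varepsilon<LR/3$,*

$$\max\Big\{n-1,\ n\Big(\log_{64}\frac{LR}{4n^2\varepsilon}-1\Big)\Big\}\le\mathcal N\le O\Big(n\ln\frac{nLR}\varepsilon\Big).$$

*The two bounds differ by a factor $O(\ln n)$. If $\varepsilon\le LR/n^3$, then $\mathcal N=\Theta(n\ln(LR/\varepsilon))$.*

*Proof.* The upper bound follows from Lemma 3.1 and Theorem 3.7(c). The last two assertions follow from the displayed bounds. It remains to prove the two lower bounds.

*First lower bound.* Let $\Omega=\{(t,w)\in\mathbb R\times\mathbb R^{n-1}:t\ge0\}$ and $x^0=0$. For a unit vector $a\in\mathbb R^{n-1}$, write $s=\langle a,w\rangle$ and define

$$F_a(t,w)=\big(1+s+(t+s)_+,\ ((t+s)_+-t)\,a\big).$$

This is the sum of a constant, a skew linear mapping of norm $1$, and the gradient of the convex function $\frac12(t+s)_+^2$. Thus $F_a$ is monotone and $3$-Lipschitz on $\mathbb R^n$. It vanishes at $(0,-a)\in\Omega$, so we may take $L=3$ and $R=1$.

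If $t\ge0$ and $s=0$, then $F_a(t,w)=(1+t,0)$. Answer the first $n-2$ queries by this formula, and then choose $a$ orthogonal to their $w$-components. The answers agree with $F_a$, and all have norm at least $1>\varepsilon$. Hence $\mathcal N\ge n-1$.

*Second lower bound.* We adapt the resisting oracle of Nemirovski and Yudin [21], with local smoothing as in [22]. Let $\Omega=\mathbb R^n$ and $x^0=0$, and fix an integer $m\ge1$. Divide the first $nm$ queries into rounds $l=0,\dots,m-1$ of $n$ queries each. Put

$$h_l=4^{-l},\qquad\lambda_l=16^{-l},\qquad\rho=\frac{h_{m-1}}{18n},\qquad c^0=0.$$

At the $t$-th query $x$ of round $l$, choose an index $i$ that maximizes $|x_i-c_i^l|$ among those not yet used in this round. Choose $s_i^l\in\{\pm1\}$ with $s_i^l(x_i-c_i^l)=|x_i-c_i^l|$, and define

$$a_{l,t}(y)=\lambda_l\big(s_i^l(y_i-c_i^l)+h_l/3-2\rho t\big),\qquad b_l(y)=\lambda_l\big(\|y-c^l\|_\infty-h_l\big).$$

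At the end of the round, put $c^{l+1}=c^l-h_ls^l/2$.

Let $\varphi$ be the maximum of $0$ and all these functions. It is convex and $1$-Lipschitz. For $j>l$ we have $\|c^j-c^l\|_\infty\le2h_l/3$ and $s_i^l(c_i^j-c_i^l)\le-h_l/3$. Hence $\varphi(c^m)=0=\min\varphi$ and $\|c^m\|\le\sqrt n$.

Let $p(x)$ minimize $\varphi(y)+\|y-x\|^2/(2\rho)$, and put $F(x)=x-p(x)$. By the standard properties of proximal mappings, $F$ is monotone and $1$-Lipschitz, $F(c^m)=0$, and $F(x)/\rho\in\partial\varphi(p(x))$. In particular $\|p(x)-x\|\le\rho$, so $F(x)$ is determined by the restriction of $\varphi$ to $\mathbb B(x,\rho)$.

Let $x$ be the $t$-th query of round $l$, let $y\in\mathbb B(x,\rho)$, and put $d(y)=\|y-c^l\|_\infty+h_l$. The choice of the index gives $a_{l,t'}(y)\le a_{l,t}(y)$ for $t'>t$. Also $a_{l,t}(y)\ge\lambda_l(h_l/3-3n\rho)\ge\lambda_lh_l/6$, and so

$$\max\{a_{l,t}(y),b_l(y)\}\ge\lambda_l\max\{h_l/6,\ d(y)-2h_l\}\ge\lambda_ld(y)/13.$$

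Every function from a later round is at most $\lambda_ld(y)/16$ at $y$. Thus $F(x)$ depends only on the functions already chosen, and the queries can be answered consistently.

For $p=p(x)$ we have $\|p-c^m\|\le\sqrt n\,d(p)$. The subgradient inequality gives

$$\|F(x)\|\ge\frac{\rho\,\varphi(p)}{\|p-c^m\|}\ge\frac{\rho\lambda_l}{13\sqrt n}\ge\frac{64^{1-m}}{234\,n^{3/2}}\ge\frac{LR\,64^{-m}}{4n^2},$$

where $L=1$ and $R=\sqrt n$. Take for $m$ the largest integer strictly below $\log_{64}(LR/(4n^2\varepsilon))$. If $m\ge1$, we get $\mathcal N>nm$. Otherwise the asserted bound is trivial. □

The first lower bound is caused by feasibility alone. With $z^k=x^k-F(x^k)/(2L)$, the point $x^k$ is at distance at least $\|F(x^k)\|/(6L)$ from the hyperplane used in (1.2). The usual Fejér inequality then gives $\min_{i<k}\|F(x^i)\|\le6LR/\sqrt k$ in every dimension. No deterministic feasible method has a bound of this kind.

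The last example shows that (3.2) cannot be replaced by monotonicity on $\Omega$.

**Proposition 4.2.** *Let $n\ge2$ and $\Omega=[0,1]^n$. There is a family of continuously differentiable mappings on $\mathbb R^n$, each monotone and $30n$-Lipschitz on $\Omega$ and with a zero in $\Omega$, that has the following properties.*

*(i) For every deterministic feasible method, there is a member of the family on which its first $2^{n-1}-1$ evaluations all have residual $1$.*

*(ii) For every member, there is a starting point with residual $1$ at which Algorithm 2.1 of [1] stays, whatever positive definite matrices it uses.*

*Proof.* Write $x=(t,w)$ with $w\in\mathbb R^{n-1}$. For $a\in\{0,1\}^{n-1}$, let $\ell_a$ be the affine function that equals $\|w-a\|_1$ on $[0,1]^{n-1}$. Define

$$\psi_a(w)=1-(1-2\ell_a(w))_+^3,\qquad F_a(t,w)=\big(\psi_a(w),\,-t\nabla\psi_a(w)\big).$$

The function $\psi_a$ is concave and twice continuously differentiable. The symmetric part of $F_a'$ is $\operatorname{diag}(0,-t\nabla^2\psi_a)$, which is positive semidefinite on $\Omega$. Also $\|F_a'\|\le6\sqrt n+24n\le30n$ on $\Omega$, and $F_a(0,a)=0$.

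We have $F_a=e_1$ wherever $\ell_a(w)\ge\frac12$. The $2^{n-1}$ sets $\{x\in\Omega:\ell_a(w)<\frac12\}$ are disjoint. If $2^{n-1}-1$ queries are all answered by $e_1$, one of these sets contains no query. This proves (i).

For (ii), start at $x^0=(0,w)\in\Omega$ with $\ell_a(w)\ge\frac12$. The first index is active, and all other components of $F_a(x^0)$ vanish. By positive definiteness, equations (2.3) and (2.4) of [1] then give a direction that is a negative multiple of $e_1$. The trial point is $z^0=(-\theta,w)$ with $\theta>0$, and $F_a(z^0)=e_1$. So (1.2) gives $x^1=P_\Omega(z^0)=x^0$, and the argument repeats. □

## 5. Conclusions

A solvable bound constrained equation whose mapping is monotone and locally Lipschitz near the box can be solved with evaluations inside the box only. Our method converges to the nearest solution with an R-linear residual rate and needs no hypothesis on its secant matrices. For globally monotone Lipschitz mappings with known constants, its evaluation count has the optimal deterministic order when $\varepsilon\le LR/n^3$.

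The result is theoretical. It assumes exact arithmetic, the method stores dense matrices, and the absolute constants are very large. We report no numerical experiments. It remains open whether the factor $\ln n$ in Theorem 4.1 can be removed at low accuracy, and whether randomized feasible methods can do substantially better there.
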